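# Quotients of stabilizable systems: homotopy obstructions and the order of dynamic feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-linear control system is a quotient, with $k$-dimensional fibres, of a locally continuously stabilizable system exactly when a continuous time-invariant compensator with $k$ states stabilizes it. We prove that these classes of systems increase strictly with $k$. For every $k\ge1$ there is a small-time locally controllable polynomial system, with at most four inputs and at most $2k+11$ states, which is locally stabilized by a polynomial compensator of order $k$ and by no continuous compensator of lower order.

The proof comes with two exact criteria. When the fibres of a quotient are fully actuated, a Lyapunov function lifts to a compatible control Lyapunov function if and only if a certain retraction exists. For damped systems, whose energy decreases whenever the unactuated state moves, the least compensator order equals the number of suspensions after which the link of the equilibrium set retracts onto a distinguished sphere. For analytic damped systems of finite order this yields a sharp upper bound. It also shows that no algorithm decides whether a quotient of a stabilizable polynomial system is stabilizable.

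## 1. Introduction

Hierarchical design compares a control system with a system of lower dimension. The quotients of Tabuada and Pappas [25] describe this comparison, and one would like to know when stabilizability passes through them. For linear systems this was settled by Pappas and Lafferriere [20]. For non-linear systems, Chingozha, Nyandoro and van Wyk [5] seek a control Lyapunov function by correcting the pull-back of a Lyapunov function of the quotient, and they study the integrability of the resulting partial differential equations. They leave open the opposite direction: when does a quotient inherit stabilizability?

This question is the problem of dynamic feedback in another form, because the fibre coordinates act as the memory of a controller. Coron and Praly [9] showed that adding an integrator can make a non-stabilizable system stabilizable, so one dimension of memory can be indispensable. Sufficient conditions for stabilization through integrators are given in [9, 12, 19], the last of which treats drifts carrying a non-negative scalar factor, as ours will. Belabbas and Ko [2] study the global topology of dynamic feedback. We know of no earlier system for which the least order of a locally stabilizing state feedback compensator has been shown to be finite and greater than one.

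The classical obstructions cannot measure this order. The conditions of Brockett [3] and Coron [6], developed further in [14, 16], are necessary for dynamic stabilization too, so they hold whenever any compensator exists.

We show that the order is governed by unstable homotopy theory. Our main theorem is that every positive integer is the least order of some controllable polynomial system with at most four inputs. These systems have $n$ states, all of them measured, and need at least $(n-11)/2$ further states in the controller. As usual, the controller state must converge together with the plant state. This excludes the clocks used in time-varying stabilization [7].

The constructive part of the argument answers the lifting question of [5] for quotients with fully actuated fibres. The complete obstruction is a retraction problem, and neither a flat connection nor a continuous feedback for the quotient is needed. For damped systems the same obstruction decides stabilizability by arbitrary continuous feedback. We do not obtain an exact criterion, or an upper bound on the order, for all non-linear systems.

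Section 2 collects the results we quote. Section 3 formulates the problems and defines the obstruction. The theorems are stated in Section 4 and proved in Section 5, and Section 6 concludes.

## 2. Maths preliminaries

### 2.1. Control theory

All statements are local at the origin unless we say otherwise, and smooth means $C^\infty$. A control system $\Sigma$ is an equation $\dot p=F(p,u)$ with $F$ smooth and $F(0,0)=0$. It is **stabilizable** if a continuous feedback $u(p)$ with $u(0)=0$ makes the origin locally asymptotically stable. Uniqueness of closed-loop solutions is not required.

**Definition 2.1** ([5, 25]). The system $\dot x=G(x,v)$ is a **quotient** of $\Sigma$ if there is a submersion $(p,u)\mapsto(\phi(p),\psi(p,u))$, preserving origins, such that
$$D\phi(p)F(p,u)=G(\phi(p),\psi(p,u)).$$
The fibres of the quotient are those of $\phi$.

**Definition 2.2.** Let $\Sigma^{[k]}$ be the system $\dot p=F(p,u)$, $\dot z=w$, with $z\in\mathbb R^k$ and input $(u,w)$. A stabilizing feedback for $\Sigma^{[k]}$ is a **compensator of order $k$** for $\Sigma$. The least $k\ge 0$ for which one exists is the **order** $\operatorname{ord}\Sigma$, which is $\infty$ if there is none.

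**Proposition 2.3.** *A system $\Sigma$ is a quotient with $k$-dimensional fibres of a stabilizable system if and only if $\operatorname{ord}\Sigma\le k$.*

*Proof.* Suppose that $\Sigma$ is such a quotient. Choose coordinates $(p,z)$ on the larger system in which $\phi(p,z)=p$. Its stable closed loop has the form $\dot p=F(p,u(p,z))$, $\dot z=w(p,z)$, with $u,w$ continuous and zero at the origin. This is a compensator of order $k$.

Conversely, $\Sigma$ is a quotient of $\Sigma^{[k]}$, and a compensator of lower order can be padded with equations $\dot z_i=-z_i$. ∎

**Theorem 2.4** ([15, §52], [8, §11.1]). *An asymptotically stable equilibrium of a continuous vector field on $\mathbb R^N$ is an isolated zero of degree $(-1)^N$.*

**Theorem 2.5** (a special case of Sussmann's theorem [24]). *An analytic system $\dot p=f_0+\sum u_if_i$ is small-time locally controllable at $0$ if the Lie algebra generated by $f_0,\dots,f_m$ has full rank at $0$, and every bracket containing $f_0$ an odd number of times and each other $f_i$ an even number of times vanishes at $0$.*

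### 2.2. Differential topology

Let $Z$ be a non-empty compact subset of the open unit ball of $\mathbb R^m$.

- A **solution** on $\mathbb R^m\setminus Z$ is a smooth function without critical points which equals $|y|^2$ near $\{|y|\ge1\}$.
- A **formal solution** is a continuous nowhere zero vector field on $\mathbb R^m\setminus Z$ which equals $2y$ near $\{|y|\ge1\}$.

Families of solutions are understood to be continuous in the $C^1$ topology on compact sets.

**Theorem 2.6** (Phillips, Gromov; [21], [10, §7.2]). *Let a continuous family of formal solutions be parametrized by a closed disc. Suppose that over the boundary of the disc it is the gradient of a family of solutions. Then that family of solutions extends over the disc so that its gradient is homotopic to the given family, through formal solutions and relative to the boundary.*

This is the relative parametric h-principle for submersions. Its hypothesis is that every component of $\{|y|<1\}\setminus Z$ has an exit to infinity in $\mathbb R^m\setminus Z$. A straight segment, followed until it first meets $Z$, provides one.

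### 2.3. Homotopy theory

We write $\operatorname{Susp}^k$ for $k$-fold suspension and $\Omega^k$ for the $k$-fold loop space. Standard facts on degrees, Whitehead products and Steenrod squares can be found in [11].

**Theorem 2.7.**

1. (Freudenthal.) *If $j\ge1$ and $X$ is a CW complex of dimension at most $2j-1$, every map $\operatorname{Susp}X\to S^{j+1}$ is homotopic to a suspension.*
2. (James [13], Adams [1].) *For $j=1,3,7$ the inclusion $S^j\to\Omega S^{j+1}$ has a left homotopy inverse. For every other $j\ge1$ the Whitehead square $[\iota,\iota]\in\pi_{2j-1}(S^j)$ is non-zero.*

For $j\ge1$ let $T_j$ be the Thom space of $\mathbb R^2\oplus\lambda\oplus\lambda$ over $\mathbb{RP}^{j-1}$, where $\lambda$ is the tautological line bundle. Thus $T_j\simeq\operatorname{Susp}^2(\mathbb{RP}^{j+1}/\mathbb{RP}^1)$. Its reduced mod 2 cohomology has a basis $t_2,\dots,t_{j+1}$ with
$$\deg t_i=i+2,\qquad Sq^l\,t_i=\binom il t_{i+l},\tag{2.1}$$
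where $t_i=0$ for $i>j+1$.

**Theorem 2.8** (Snaith [23]). *For $j\ge1$, the space $\Omega^jS^{j+2}$ is stably equivalent to the wedge of $S^2$, $T_j$ and a $5$-connected space. Its reduced mod 2 cohomology splits accordingly as a module over the Steenrod algebra.*

## 3. Problem statement

Use coordinates $p=(x,y)\in\mathbb R^d\times\mathbb R^m$, with $d,m\ge1$. Put $\phi(x,y)=x$ and $\mathcal F=\{0\}\times\mathbb R^m$.

Let $\Sigma$ be control affine. The fibres of $\phi$ are **fully actuated** if the control distribution contains $\ker D\phi$ at every point. In that case let $\tilde V(x)$ be smooth and positive definite.

A **lift** of $\tilde V$ is a smooth positive definite function $V(x,y)$ with the following property: at each $p\neq0$ where $\partial_yV=0$, some input makes the derivatives of both $V$ and $\phi^*\tilde V$ negative.

A lift is a control Lyapunov function, since at points where $\partial_yV\ne0$ a sufficiently large vertical input decreases it. We do not impose the small control property. The backstepping function $\tilde V(x)+|y-\alpha(x)|^2$, for a smooth virtual feedback $\alpha$ which decreases $\tilde V$, is a lift. So is any control Lyapunov function of the form considered in [5], namely $\phi^*\tilde V+V_1$ with $dV_1$ annihilating a horizontal distribution.

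**Problem 1.** When does $\tilde V$ have a lift?

**Problem 2.** When is a quotient of a stabilizable system stabilizable? If it is not, how large must the fibres be?

For Problem 1 we introduce the closed set
$$B(\tilde V)=\{p:\ d(\phi^*\tilde V)_p\,F(p,u)\ge0\ \text{ for all }u\}.$$
It contains $\mathcal F$ because $d\tilde V(0)=0$. For Problem 2 we single out a class of systems.

**Definition 3.1.** The system
$$\dot x=g(x,y),\qquad \dot y=u\tag{3.1}$$
is **damped** if there is a smooth positive definite $W(x)$ such that $dW(x)g(x,y)<0$ whenever $g(x,y)\ne0$. Its **equilibrium set** is $E=\{g=0\}$.

Here $E=B(W)\supset\mathcal F$. Examples are the gradient systems $\dot x=-M(x,y)\nabla W(x)$, with a symmetric positive semidefinite mobility $M$ which depends on the actuated variable.

**Definition 3.2.** Let $B\supset\mathcal F$ be closed near the origin, and write $\zeta=(y,z)\in\mathbb R^m\times\mathbb R^k$. A **$k$-retraction** of $B$ is a continuous map $r$, from a punctured neighbourhood of the origin in $B\times\mathbb R^k$ to $S^{m+k-1}$, such that $r(0,\zeta)=\zeta/|\zeta|$. We denote by $\nu(B)\in\{0,1,\dots,\infty\}$ the least $k$ for which a $k$-retraction exists.

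A $k$-retraction suspends to a $(k+1)$-retraction.

**Remark 3.3.** To prove $\nu(B)\le k$, it suffices to find a continuous nowhere zero map from such a punctured neighbourhood to $\mathbb R^{m+k}$ which has degree $\pm1$ on $\mathcal F\times\mathbb R^k$. Normalize the map and, if necessary, compose it with a reflection. By Hopf's theorem its restriction to a punctured ball in $\mathcal F\times\mathbb R^k$ is then homotopic to $\zeta/|\zeta|$. Borsuk's homotopy extension theorem gives a $k$-retraction.

Now let $(L,S)$ be a finite CW pair with $S\simeq S^{m-1}$. Define $\nu(L,S)$ as the least $k$ for which some map $\operatorname{Susp}^kL\to S^{m+k-1}$ has degree $\pm1$ on $\operatorname{Susp}^kS$. This is a homotopy invariant of the pair.

If $(B,\mathcal F)$ is locally the cone on $(L,S)$, we call $(L,S)$ its **link**. The link of $B\times\mathbb R^k$ is then $\operatorname{Susp}^kL$, so
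$$\nu(B)=\nu(L,S).\tag{3.2}$$
Every real analytic $B$ has such a link, by triangulation [17].

## 4. Main results

**Theorem 4.1.** *For every $k\ge1$ there is a polynomial system $\Sigma_k$ of the form (3.1) with the following properties.*

1. *It is small-time locally controllable at the origin.*
2. *It has a polynomial compensator of order $k$.*
3. *It has no continuous compensator of order less than $k$. Equivalently, every stabilizable system having $\Sigma_k$ as a quotient has at least $k$ more states.*

*The system has $3$ inputs and $2k+8$ states if $k+2$ is not a power of two. Otherwise it has $4$ inputs and $2k+11$ states.*

The next theorem solves Problem 1.

**Theorem 4.2.** *Let $\Sigma$ be control affine with fully actuated fibres. A smooth positive definite $\tilde V$ has a lift if and only if $\nu(B(\tilde V))=0$.*

For damped systems, Problem 2 has an equally exact answer.

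**Theorem 4.3.** *A damped system with equilibrium set $E$ satisfies $\operatorname{ord}\Sigma=\nu(E)$. If this number is finite, there is a smooth compensator of that order.*

The link between the two subjects also runs the other way, from complexes to polynomial systems.

**Theorem 4.4.** *Let $(L,S)$ be a finite CW pair with $S\simeq S^{m-1}$ and $\nu(L,S)=k<\infty$. Put $d+m=2\dim L+2$. There are a non-negative homogeneous polynomial $P(x,y)$, whose zero set has dimension at most $\dim L+1$, and a polynomial map $\gamma:\mathbb R^m\to\mathbb R^d$, such that the systems*
$$\dot x=-P(x,y)\,x,\qquad\dot y=u,\tag{4.1}$$
$$\dot x=-P(x+\gamma(y),y)\,(x+\gamma(y)),\qquad\dot y=u\tag{4.2}$$
*both have order $k$ and have a common polynomial compensator of order $k$. System (4.1) is damped, and the compensator stabilizes it globally. System (4.2) is small-time locally controllable at the origin.*

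**Corollary 4.5.** *Let $\Sigma$ be an analytic damped system with $m$ inputs and finite order $k$. Let $e$ be the dimension of its equilibrium set at the origin.*

1. *We have $k\le\max(0,e-2m+2)$. In particular, if $e\le2m-2$, stabilizability descends to $\Sigma$ from any system of which it is a quotient. The bound is attained with $m=3$ for every $k\ge1$ such that $k+2$ is not a power of two.*
2. *Such a system with $k=1$ exists if and only if $m\notin\{1,2,4,8\}$.*
3. *The product of $k+1$ copies of $\Sigma$ is stabilizable by a smooth static feedback of the joint state.*

**Corollary 4.6.** *No algorithm decides whether a three-input polynomial system $\Sigma$ of the form (4.1), with rational coefficients, is stabilizable. This remains true under the promise that $\Sigma^{[1]}$ is smoothly stabilizable.*

## 5. Proof

We first convert a retraction into a function with no vertical critical points on $B\setminus\{0\}$. This gives Theorems 4.2 and 4.3. We then realize complexes as links of algebraic cones, and construct complexes which need exactly $k$ suspensions.

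### 5.1. Removing vertical critical points

**Lemma 5.1.** *Let $\Theta$ be a smooth manifold and let $A\subset\Theta\times\mathbb R^m$ be a closed set containing $\{|y|\ge\frac12\}$. Let $Y:A\to\mathbb R^m\setminus\{0\}$ be continuous, with $Y=2y$ for $|y|\ge\frac12$. Then there is a smooth function $H\ge0$ on $\Theta\times\mathbb R^m$ such that*
$$\partial_yH\ne0\ \text{ on }A,\qquad H=|y|^2\ \text{ for }|y|\ge2,\qquad H\le4\ \text{ for }|y|\le2.$$
*If $\Theta$ is a sphere, $A$ is invariant under $(\theta,y)\mapsto(-\theta,-y)$ and $Y$ is odd, then $H$ can be chosen even.*

*Proof.* Extend $Y$ continuously to $\Theta\times\mathbb R^m$. Each $Y(\theta,\cdot)$ has a zero, since it has degree one on large spheres. For a closed simplex $\sigma$ in a triangulation of $\Theta$, set
$$Z_\sigma=\{y:\ Y(\theta,y)=0\text{ for some }\theta\in\sigma\}.$$
This is a non-empty compact subset of $\{|y|<\frac12\}$, and $Z_{\sigma'}\subset Z_\sigma$ for each face $\sigma'$ of $\sigma$. The closed sets $A$ and $Y^{-1}(0)$ are disjoint. We may therefore choose the triangulation so fine that the closed set
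$$\mathcal Z=\bigcup_\sigma\sigma\times Z_\sigma$$
is disjoint from $A$.

By induction on $\dim\sigma$ we construct a family $(H_\theta)_{\theta\in\sigma}$ of solutions on $\mathbb R^m\setminus Z_\sigma$, together with a homotopy of formal solutions from $Y(\theta,\cdot)$ to $\nabla H_\theta$. Both are required to agree with the data on the faces.

The data on the faces restrict to $\mathbb R^m\setminus Z_\sigma$. Together with $Y$ they give a family of formal solutions over the disc $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$. Over the boundary of this disc the family consists of gradients of solutions. Theorem 2.6 extends the data over $\sigma\times[0,1]$, with solutions over $\sigma\times\{1\}$. This completes the induction.

We obtain a function $H_0$ on the complement of $\mathcal Z$, with $H_0$ and $\partial_yH_0$ continuous and $\partial_yH_0\ne0$. Multiply it by a smooth function equal to one near $A$ and to zero near $\mathcal Z$, so that it is defined everywhere. Then replace it by $\sum_i\varphi_i(\theta)H_0(\theta_i,y)$, where $(\varphi_i)$ is a fine partition of unity and $\theta_i\in\operatorname{supp}\varphi_i$. The set $A\cap\{|y|\le1\}$ is proper over $\Theta$, so a sufficiently fine partition preserves $\partial_yH_0\ne0$ on $A$. Now $H_0$ is smooth, and it equals $|y|^2$ for $|y|\ge1$.

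Choose a smooth $c(\theta)\ge1$ with $|H_0|\le c$ for $|y|\le1$, and put $H_1=(H_0+c)/(2c)$. Then $0\le H_1\le1$ on the unit ball. Outside that ball, $H_1\le|y|^2$ and $H_1$ has positive radial derivative. Let $\beta$ be smooth and non-decreasing, with $\beta=0$ on $[0,1]$ and $\beta=1$ on $[2,\infty)$. The function
$$H=(1-\beta(|y|))H_1+\beta(|y|)|y|^2$$
has positive radial derivative for $|y|\ge1$, and so has all the stated properties.

In the symmetric case, take an odd extension of $Y$ and an antipodally invariant triangulation. Carry out the induction on one simplex of each antipodal pair and transfer the result to the other. Make the remaining choices symmetrically. ∎

The following reparametrization is a standard device in the construction of strict Lyapunov functions.

**Lemma 5.2.** *Let $h$ be continuous and positive definite on a closed ball about the origin, and smooth away from the origin. Let $Z$ be relatively closed in the punctured ball, and let $\mu:Z\to(0,\infty)$ be locally bounded away from zero. There is a smooth $\chi$, with $\chi(0)=0$ and $\chi'>0$ on $(0,\max h]$, such that $\chi\circ h$ is smooth and $\chi'(h)<\mu$ on $Z$.*

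*Proof.* We may assume $h\le1$. For $j\ge0$ choose a smooth $\chi_j$ with $\chi_j(0)=0$, whose derivative is positive on $(2^{-j-1},2^{-j+1})$ and zero elsewhere. Each $\chi_j\circ h$ is smooth. Moreover $\mu$ has a positive lower bound on the compact set $Z\cap\{2^{-j-1}\le h\le2^{-j+1}\}$. Take $\chi=\sum\varepsilon_j\chi_j$, with positive $\varepsilon_j$ decreasing sufficiently fast. ∎

**Proposition 5.3.** *Suppose that $B$ has a $0$-retraction $r$.*

1. *There is a smooth positive definite $h$ near the origin with $\partial_yh\ne0$ on $B\setminus\{0\}$.*
2. *If $B$ is invariant under all real scalings and $r$ is odd, $h$ can instead be chosen globally defined, even, homogeneous of degree two, and smooth away from the origin.*

*Proof.* Work in a closed box $|x|,|y|\le\varepsilon$ on which $r$ is defined at all points of $B\setminus\{0\}$. The set
$$T=\{0\}\cup\{(x,y)\in B\setminus\{0\}:\ r(x,y)\cdot y\le0\}$$
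is compact and meets $\mathcal F$ only at the origin. On a small punctured ball $\Theta\subset\mathbb R^d$ there is therefore a smooth $\rho$ with $0<\rho<\varepsilon$, such that $\rho(x)\to0$ as $x\to0$ and $|y|<\rho(x)/4$ at the points of $T$ over $\Theta$. Set
$$A=\{(x,v)\in\Theta\times\mathbb R^m:\ |v|\ge\tfrac12\ \text{ or }\ (x,\rho(x)v)\in B\}.$$
Let $\beta_0:[0,\infty)\to[0,1]$ be continuous, zero on $[0,\frac14]$ and one on $[\frac12,\infty)$. On $A$ define
$$Y(x,v)=(1-\beta_0(|v|))\,r(x,\rho(x)v)+2\beta_0(|v|)\,v.$$
For $|v|\le\frac14$ this is a unit vector. For $|v|\ge\frac14$ its scalar product with $v$ is positive. Lemma 5.1 applies and gives a function $H$. Put
$$h(x,y)=|x|^2+\rho(x)^2H\big(x,y/\rho(x)\big)\quad(x\ne0),\qquad h(0,y)=|y|^2.$$
This equals $|x|^2+|y|^2$ where $|y|\ge2\rho(x)$. Elsewhere it lies between $|x|^2$ and $|x|^2+4\rho(x)^2$. Thus $h$ is continuous, positive definite and smooth away from the origin, and $\partial_yh\neq0$ on $B\setminus\{0\}$. Composing with a function from Lemma 5.2 proves part 1.

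For part 2, restrict $r$ to a small sphere and extend it to be constant on rays. We can then take $\rho(x)=c|x|$ with $c$ large. Apply the symmetric form of Lemma 5.1 with $\Theta=S^{d-1}$, and use $H(x/|x|,y/\rho(x))$ in the formula for $h$. ∎

### 5.2. Lifting and descent

*Proof of Theorem 4.2.* If $V$ is a lift, then $\partial_yV\ne0$ on $B(\tilde V)\setminus\{0\}$. On $\mathcal F$ this field is the gradient of a positive definite function whose only critical point is the origin. Theorem 2.4, applied to its negative, shows that it has degree one. Remark 3.3 gives $\nu(B(\tilde V))=0$.

Conversely, take $h$ from Proposition 5.3(1). The set $Z=\{\partial_yh=0\}\setminus\{0\}$ is disjoint from $B(\tilde V)$. For $p\in Z$, let $\mu(p)$ be the supremum of the $s\in(0,1]$ for which some input makes the derivatives of both $\phi^*\tilde V$ and $\phi^*\tilde V+sh$ negative at $p$. An input that works at $p$ works nearby, so $\mu$ is locally bounded away from zero.

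Take $\chi$ from Lemma 5.2 and put $V=\phi^*\tilde V+\chi(h)$. Its vertical critical points other than the origin form exactly the set $Z$. There
$$dV=d(\phi^*\tilde V)+\chi'(h)\,dh,\qquad 0<\chi'(h)<\mu.$$
Hence $V$ is a lift. ∎

*Proof of Theorem 4.3.* Let $\dot\zeta=K(x,\zeta)$ be a compensator of order $k$. The origin is an isolated closed-loop equilibrium, so $K$ has no zero on a punctured neighbourhood of the origin in $E\times\mathbb R^k$. Since $g(0,y)=0$, each solution of $\dot\zeta=K(0,\zeta)$ gives a closed-loop solution with $x=0$. This equation is therefore asymptotically stable, and $K(0,\cdot)$ has degree $\pm1$. Remark 3.3 gives $\nu(E)\le k$.

For the converse, observe that $\Sigma^{[k]}$ is damped with equilibrium set $E\times\mathbb R^k$. It is thus enough to treat $\nu(E)=0$. Take $h$ from Proposition 5.3(1) with $B=E$, and apply the smooth feedback $u=-\partial_yh$. Then
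$$\dot h=\partial_xh\cdot g-|\partial_yh|^2,$$
which is negative on $E\setminus\{0\}$. Hence $\dot W<0$ on the relatively closed set $Z=\{\dot h\ge0\}\setminus\{0\}$.

Apply Lemma 5.2 on $Z$ with $\mu=-\dot W/(1+\dot h)$. The derivative of $W+\chi(h)$ is then negative on $Z$. It is also negative at every other non-zero point, because there $\dot W\le0$ and $\dot h<0$. So $W+\chi(h)$ is a strict Lyapunov function. ∎

### 5.3. Polynomial realization

**Lemma 5.4.** *Let $(L,S)$ be a finite CW pair with $S\simeq S^{m-1}$, and put $e=\dim L+1$. There is a real algebraic cone $E\subset\mathbb R^{2e-m}\times\mathbb R^m$ containing $\mathcal F$, with $\dim E\le e$ and $\nu(E)=\nu(L,S)$. If this number is $k<\infty$, then $E$ has an odd $k$-retraction.*

*Proof.* Replace $(L,S)$ by a homotopy equivalent finite simplicial pair of the same dimension [11, §2.C]. Write its points in barycentric coordinates $b=(b_1,\dots,b_N)$. After subdivision, $S$ is a full subcomplex, and there are vectors $a_i\in\mathbb Q^m$, indexed by the vertices of $S$, such that
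$$a(b)=\sum_{i\in S}b_ia_i$$
restricts to a homotopy equivalence $S\to\mathbb R^m\setminus\{0\}$. The function $q(b)=\sum_{i\notin S}b_i$ on $L$ vanishes exactly on $S$.

Let $E'$ be the set of $(s,\xi,y)\in\mathbb R\times\mathbb R^N\times\mathbb R^m$ satisfying the homogeneous equations
$$
\begin{gathered}
s^2=|\xi|^2,\qquad \Big(\sum_{i\notin S}\xi_i^2\Big)y=s\sum_{i\in S}\xi_i^2a_i,\\
\prod_{i\in I}\xi_i=0\quad\text{whenever the non-empty vertex set }I\text{ spans no simplex of }L.
\end{gathered}\tag{5.1}
$$
Its intersection with $\{s=0\}$ is the $y$-space $\mathcal F$. Let $E'_+$ be the part where $s\ge0$, and let $E'_{++}$ be the part where also every $\xi_i\ge0$.

At a point with $s>0$, the numbers $b_i=\xi_i^2/s^2$ define a point of $L$, and $q(b)y=s\,a(b)$. Since $a$ has no zero on $S$, this forces $b\notin S$. Consider the map
$$b\mapsto\big(q(b),\ q(b)\sqrt{b_1},\dots,q(b)\sqrt{b_N},\ a(b)\big).$$
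After normalization it sends $L\setminus S$ bijectively onto the part of the link of $E'_{++}$ where $s>0$. On $S$ it is $a/|a|$. The link of $E'_{++}$ is therefore $L$ glued to the unit sphere of $\mathcal F$ along the homotopy equivalence $a/|a|$. It follows that $\nu(E'_{++})=\nu(L,S)$ and $\dim E'\le e$.

Replacing every $\xi_i$ by $|\xi_i|$ retracts $E'_+$ onto $E'_{++}$ and preserves norms. Hence a $k$-retraction of $E'_{++}$ extends to $E'_+$. Since $E'_+\cap(-E'_+)=\mathcal F$, it extends further to an odd $k$-retraction of $E'$. Thus $\nu(E')=\nu(L,S)$.

It remains to adjust the ambient dimension. If it is at most $2e$, add zero coordinates. Otherwise let $E'_{\mathbb C}$ be the complex Zariski closure of $E'$, a cone of dimension at most $e$. The differences of its points lie in an algebraic cone of dimension at most $2e$. The complexified kernel of a generic real linear map $\pi$ onto $\mathbb R^{2e}$ meets that cone only at zero.

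Such a $\pi$ is injective and proper on $E'_{\mathbb C}$, so its image is an algebraic cone. A real point of the image has a unique preimage, which is fixed by conjugation and hence lies in $E'$. Therefore $E=\pi(E')$ is a real algebraic cone, and $\pi:E'\to E$ is an odd homeomorphism. Finally choose linear coordinates in which $\pi$ is the identity on $\mathcal F$. ∎

*Proof of Theorem 4.4.* Take $E$ from Lemma 5.4. Multiply the squares of its homogeneous equations by powers of $|x|^2+|y|^2$ to equalize their degrees, and add them. This gives a non-negative form $P$ with zero set $E$. System (4.1) is damped with $W=|x|^2$. Its equilibrium set is $E$, because $\mathcal F\subset E$. By Theorem 4.3 it has order $k$.

*A polynomial compensator.* Apply Proposition 5.3(2) to $E\times\mathbb R^k$, with fibre variable $\zeta=(y,z)$, to obtain $h$. Approximate the odd map $-\partial_\zeta h$ uniformly on the unit sphere by an odd polynomial map $K$. Multiplying the homogeneous parts of $K$ by powers of $|x|^2+|\zeta|^2$, we make $K$ homogeneous of a degree $2\ell+1>\deg P$. If the approximation is close, then
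$$K\cdot\partial_\zeta h<0\quad\text{on }(E\times\mathbb R^k)\setminus\{0\}.$$
Multiply $P$ by a power of $|x|^2+|y|^2$ so that $\deg P=2\ell$. This does not change $E$.

Along $\dot x=-Px$, $\dot\zeta=K$, the function $V=|x|^2+\varepsilon h$ satisfies
$$\dot V=-2P|x|^2+\varepsilon\,\big(K\cdot\partial_\zeta h-P\,x\cdot\partial_xh\big).$$
On the unit sphere, the bracket is negative in a neighbourhood of $E\times\mathbb R^k$. The first term is non-positive, and is bounded away from zero outside that neighbourhood. For small $\varepsilon>0$, homogeneity gives
$$\dot V\le-c\,|(x,\zeta)|^{2\ell+2},\qquad c>0.\tag{5.2}$$
Thus $K$ stabilizes (4.1) globally.

*The controllable system.* Choose $(\bar x,\bar y)$ with $P(\bar x,\bar y)>0$, $\bar y_1\ne0$ and all $\bar x_i\ne0$. Define
$$\gamma_i(y)=\bar x_i\,(y_1/\bar y_1)^{2i+1},\qquad i=1,\dots,d.$$
The drift of (4.2) differs from that of (4.1) by $O(|(x,y)|^{2\ell+3})$, while $\nabla V=O(|(x,\zeta)|)$. By (5.2), $K$ also stabilizes (4.2) locally. This is the usual robustness of homogeneous stability [22].

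The drift $f_0$ of (4.2) is odd, and the control fields $\partial/\partial y_i$ are constant. The map $p\mapsto-p$ therefore preserves $f_0$ and reverses each control field. Any bracket containing an even total number of control fields is preserved, and so vanishes at the origin.

At the origin, the iterated brackets of $f_0$ with the control fields give all Taylor coefficients of
$$y\mapsto-P(\gamma(y),y)\,\gamma(y).$$
The scalar factor is non-zero at $\bar y$, and the $\gamma_i$ are linearly independent. The components of this map are thus linearly independent polynomials, and its coefficients span $\mathbb R^d$. Theorem 2.5 gives small-time local controllability.

*The lower bound for (4.2).* Let $K'$ be any continuous compensator, of order $j$, and put $\eta=x+\gamma(y)$. Regard the closed-loop field as a function of $(\eta,\zeta)$:
$$\Xi(\eta,\zeta)=\big(-P(\eta,y)\eta,\ K'(\eta,\zeta)\big).$$
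It has an isolated zero of degree $\pm1$. Deform $P$ linearly to the constant $1$, and then deform $K'(\eta,\zeta)$ to $K'(0,\zeta)$ by scaling $\eta$. After the initial instant, a zero of the deformed map must have $\eta=0$ and $K'(0,\zeta)=0$, so it is a zero of $\Xi$. The degree is therefore unchanged, and $K'(0,\cdot)$ has degree $\pm1$.

In these coordinates $K'$ has no zero on a punctured neighbourhood of the origin in $E\times\mathbb R^j$. Remark 3.3 gives $j\ge\nu(E)=k$. ∎

### 5.4. Complexes which need exactly $k$ suspensions

The following complexes are models of the second stage of May's configuration space approximation to $\Omega^kS^{k+2}$ [18]. Write $S^2=D^2/\partial D^2$ and set
$$X_k=(S^{k-1}\times D^2\times D^2)\big/\big((v,a,b)\sim(-v,b,a)\big).$$
Each boundary point has a representative with $b\in\partial D^2$. The formula $\alpha[v,a,b]=[a]$, for such representatives, defines a continuous map $\partial X_k\to S^2$. Put
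$$L_k=S^2\cup_\alpha X_k.$$
Then $(L_k,S^2)$ has the homotopy type of a finite CW pair of dimension $k+3$, and $L_k/S^2=T_k$.

**Proposition 5.5.** *For $k\ge1$ we have $\nu(L_k,S^2)\le k$, with equality if $k+2$ is not a power of two.*

*Proof. Upper bound.* Identify $S^{k+2}$ with $(D^k/\partial D^k)\wedge S^2$. For $c\in\mathbb R^k$ and $a\in S^2$, define $\omega(c,a)\in\Omega^kS^{k+2}$ as follows. It sends $w\in\mathbb R^k\cup\{\infty\}$ to $[w-c]\wedge a$ if $|w-c|\le1$, and to the base point otherwise.

The open unit balls about $v$ and $-v$ are disjoint. We may therefore send $[v,a,b]\in X_k$ to the loop which equals $\omega(v,[a])$ on the first ball, equals $\omega(-v,[b])$ on the second, and is constant elsewhere.

When $b\in\partial D^2$, this loop is $\omega(v,[a])$. The formula $\omega(tv,[a])$, $0\le t\le1$, defines a homotopy on $\partial X_k$ between our map and $\omega(0,\cdot)\circ\alpha$. It is well defined because it is constant when both $a$ and $b$ lie in $\partial D^2$. By homotopy extension, $\omega(0,\cdot):S^2\to\Omega^kS^{k+2}$ extends over $L_k$. The adjoint of the extension has degree $\pm1$ on $\operatorname{Susp}^kS^2$.

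*The cup square.* The space $T_k$ is $3$-connected, so $H^2(L_k;\mathbb Z)$ is generated by a class $\xi$ restricting to a generator on $S^2$. The bundle defining $T_k$ is orientable, so $H^4(L_k;\mathbb Z)$ is infinite cyclic on the Thom class $\tau$.

Fixing $v$ gives a map $S^2\times S^2\to L_k$. It pulls $\xi$ back to the sum $\xi_1+\xi_2$ of the two generators, and $\tau$ back to $\pm\xi_1\xi_2$. With a suitable orientation,
$$\xi^2=2\tau.\tag{5.3}$$
In particular $\xi$ is not pulled back from $S^2$. This proves equality for $k=1$.

*Lower bound.* Let $k\ge2$ and suppose that $\nu(L_k,S^2)\le k-1$. Taking adjoints gives a map
$$f:L_k\to Q=\Omega^{k-1}S^{k+1}$$
with $f^*\iota=\xi$ for a generator $\iota$ of $H^2(Q;\mathbb Z)$.

By Theorem 2.8, the mod 2 reduction of $\iota$ is killed by $Sq^2$. Hence $\iota^2=2\kappa$ for an integral class $\kappa$. The group $H^4(L_k;\mathbb Z)$ is torsion free, so (5.3) gives $f^*\kappa=\tau$. Thus $f^*$ is non-zero on $H^4(\,\cdot\,;\mathbb F_2)$.

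In degree four the mod 2 cohomology of $Q$ comes entirely from its summand $T_{k-1}$. In degrees at least four, the cohomology of $L_k$ is that of $T_k$. Restricting $f^*$ to the summand, we obtain a map of Steenrod modules
$$\tilde H^*(T_{k-1};\mathbb F_2)\to\tilde H^*(T_k;\mathbb F_2),\qquad t_i\mapsto c_it_i\quad(2\le i\le k+1).$$
Here $c_2=1$. Also $c_{k+1}=0$, since $t_{k+1}$ vanishes in the source and not in the target. By (2.1),
$$c_i=c_{i+l}\quad\text{if }i\ge2,\ \ i+l\le k+1\ \text{ and }\binom il\text{ is odd}.\tag{5.4}$$

Let $N\ge3$ be the least index with $c_N=0$, and write $N+1=2^b(2M+1)$. Suppose that $M\ge1$. Then $i=N-2^b=2^{b+1}M-1$ is at least $2$, and its last $b+1$ binary digits are ones. So $\binom i{2^b}$ is odd, and (5.4) gives $c_N=c_i=1$, a contradiction. Therefore $N+1$ is a power of two.

If $N<k+1$, apply (5.4) first with $(i,l)=(N,1)$ and then with $i=l=(N+1)/2$. This gives
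$$c_N=c_{N+1}=c_{(N+1)/2}=1,$$
again a contradiction. Hence $N=k+1$, and $k+2$ is a power of two. ∎

*Proof of Theorem 4.1.* If $k+2$ is not a power of two, apply Theorem 4.4 to $(L_k,S^2)$ and let $\Sigma_k$ be system (4.2). It has three inputs and $2(k+3)+2=2k+8$ states.

If $k+2$ is a power of two, then $k+3$ is not, and we take $\Sigma_k=\Sigma_{k+1}^{[1]}$. This system has four inputs and $2k+11$ states, and it is small-time locally controllable. Its compensators of order $j$ are exactly the compensators of order $j+1$ for $\Sigma_{k+1}$.

The statement about quotients follows from Proposition 2.3. ∎

### 5.5. The corollaries

*Proof of Corollary 4.5.* Let $(L,S)$ be the link of $(E,\mathcal F)$. Then $\dim L=e-1$, and $k=\nu(L,S)$ by Theorem 4.3 and (3.2).

(1) For $j\ge\max(0,e-2m+2)$ we have $m+j-1\ge1$ and
$$\dim\operatorname{Susp}^jL=e-1+j\le2(m+j-1)-1.$$
By Theorem 2.7(1), every map $\operatorname{Susp}^{j+1}L\to S^{m+j}$ desuspends. Suspension preserves the degree on the distinguished sphere, so $k\ne j+1$. This proves the bound.

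When $k+2$ is not a power of two, system (4.1) for $(L_k,S^2)$ has order $k$, with $m=3$ and $e\le k+4$. It therefore attains the bound.

(2) Suppose that $k\le1$. If $m=1$, the restriction $\tilde H^0(L)\to\tilde H^0(S)$ is onto. The two points of $S$ then lie in different components of $L$, so $k=0$.

If $m=2,4,8$, compose the adjoint map $L\to\Omega S^m$ with the left inverse in Theorem 2.7(2). The composite has degree $\pm1$ on $S$, so again $k=0$.

For every other $m$, take $L=S^{m-1}\cup_{[\iota,\iota]}D^{2m-2}$. The attaching map is essential, and its suspension is null, as for every Whitehead product. Thus $\nu(L,S^{m-1})=1$, and Theorem 4.4 supplies a damped polynomial system of order one.

(3) The product is damped, with the sum of the energies as its energy. The link of its equilibrium set is the join of $k+1$ copies of $L$. This is naturally homotopy equivalent to $\operatorname{Susp}^k(L\wedge\dots\wedge L)$.

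Apply the given map $\operatorname{Susp}^kL\to\operatorname{Susp}^kS^{m-1}$ to the factors one at a time. The composite has degree $\pm1$ on the join of the copies of $S$. Theorem 4.3 now gives a smooth static feedback. ∎

*Proof of Corollary 4.6.* We use the encoding of Čadek, Krčál, Matoušek, Vokřínek and Wagner [4]. They prove that it is undecidable whether a system
$$\sum_{1\le i<j\le r}a^{(l)}_{ij}n_in_j=b_l,\qquad l=1,\dots,s,\tag{5.5}$$
with integer coefficients has an integer solution.

Form a wedge of $2$-spheres with fundamental classes $\iota_0,\dots,\iota_r$, and let $S$ be the sphere with index $0$. For each $l$, attach a $4$-cell along
$$\sum_{i<j}a^{(l)}_{ij}[\iota_i,\iota_j]-b_l[\iota_0,\iota_0].$$
Call the result $L$. A simplicial model of $(L,S)$ can be computed from the coefficients, as in [4].

The attaching maps suspend to zero, so $\nu(L,S)\le1$. The class $[\iota,\iota]$ has infinite order in $\pi_3(S^2)$. Consequently a map of the wedge to $S^2$, with degrees $\pm1,n_1,\dots,n_r$, extends over $L$ exactly when (5.5) holds. Hence $\nu(L,S)=0$ if and only if (5.5) is solvable.

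The equations (5.1) can be computed from the simplicial model. Without carrying out the projection in Lemma 5.4, form from them a non-negative form $P$ with rational coefficients and zero set $E'$. Let $\Sigma$ be the corresponding system (4.1). By Theorem 4.3, $\Sigma^{[1]}$ is smoothly stabilizable, and $\Sigma$ is stabilizable exactly when (5.5) is solvable. ∎

## 6. Conclusion

A quotient of a stabilizable system can be arbitrarily far from stabilizable, as measured by the number of states that must be restored. This already happens for controllable polynomial systems with three inputs, and the number can be asymptotically half the dimension of the quotient. For quotients with fully actuated fibres, one retraction condition decides whether a Lyapunov function lifts. For damped systems, its suspensions determine the compensator order exactly.

Two questions remain. We do not know whether every $n$-state system of finite order has order $O(n)$, as analytic damped systems do. We also do not know what replaces the retraction condition in Theorem 4.2 when the fibres are only partly actuated.
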